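# The Worst-Case Price of Averaging in SimplE Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction in knowledge graphs is evaluated on two kinds of queries, one asking for the tail of a triple and one for its head. SimplE computes two CP scores for each triple and averages them. The same embeddings can also be used without averaging, with one score for each kind of query. We ask how much is lost by insisting on a single score, measuring fit by the filtered mean reciprocal rank (MRR) over all true triples.

For $n$ entities, $m$ relations and any fixed $\varepsilon>0$, we construct ground truths on which the two separate scores attain MRR $1$ at an absolute constant size, whereas SimplE needs size $\Omega_\varepsilon(\min(m,\sqrt n))$ to reach $1/2+\varepsilon$. The value $1/2$ is optimal, and the size bound is tight up to a constant factor when $n\ge m^2$. The lower bound extends to any fixed polynomial scoring function of bounded degree whose parameter count per entity and relation is linear in its size. With $n^{1/4}$ in place of $\sqrt n$, it holds for all bilinear models.

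## 1 Introduction

A knowledge graph (KG) stores facts as (*head*, *relation*, *tail*) triples. Embedding models assign a score to each triple and are evaluated by hiding the tail or the head of a true triple and ranking the candidates.

In 2018, two papers improved the canonical polyadic (CP) decomposition by giving each relation a second vector for its inverse. Every triple then has two scores. SimplE, due to Kazemi and Poole [14], averages them. Lacroix et al. [15] use one for tail queries and the other for head queries; we call this *split scoring*. The two models have identical parameters. A single score is attractive because it expresses one degree of belief per fact, and SimplE is fully expressive. One might therefore hope that a modest increase in size, or a better rule than averaging, would let a single score match split scoring.

We show that this fails in the worst case. Consider ground truths with $n$ entities and $m$ relations that split scoring of size $k$ ranks perfectly, with MRR taken over all true triples. We prove that:

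1. SimplE always attains MRR at least $1/2$ at size $k$, and MRR $1$ at size $k+m$.
2. Already for $k=14$, it can need size $\Omega(\min(m,\sqrt n))$ to attain MRR $0.98$.
3. For an absolute constant $k$ and every $\varepsilon>0$, it can need size $\Omega_\varepsilon(\min(m,\sqrt n))$ to attain MRR $1/2+\varepsilon$.
4. The same lower bounds hold for every fixed polynomial score of bounded degree with linear parameter growth, including ComplEx. They hold for arbitrary bilinear models with $n^{1/4}$ in place of $\sqrt n$.

The lower bounds allow the embeddings to be chosen afresh, with full knowledge of the ground truth. On our examples, a small single-score model can do essentially no better than to give up one of the two query directions.

## 2 Background and Notation

We write $[N]=\{1,\dots,N\}$ and $\langle v,w,x\rangle=\sum_i v[i]w[i]x[i]$. The sets of entities and relations are $\mathcal E$ and $\mathcal R$, of sizes $n$ and $m$. A **ground truth** is a nonempty set $\zeta\subseteq\mathcal E\times\mathcal R\times\mathcal E$ of true triples. All other triples are false.

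Given a score $\phi$, the filtered **tail rank** [5] of $(e,r,e')\in\zeta$ is
$$1+\big|\{f\in\mathcal E:(e,r,f)\notin\zeta,\ \phi(e,r,f)\ge\phi(e,r,e')\}\big|.$$
The **head rank** is defined by replacing $e$ instead. The **MRR** is the mean reciprocal of these $2|\zeta|$ ranks, and **hit@$i$** is the fraction of them that are at most $i$. Ties count against the true triple; Section 5.6 treats other tie-breaking rules.

A **CP score of size $d$** is a sum of $d$ terms of the form $f_1(e)f_2(r)f_3(e')$. A **polynomial model** of degree $\Delta$ embeds each entity in $\mathbb R^a$, with $a\ge1$, and each relation in $\mathbb R^b$. It scores a triple by a fixed polynomial of degree at most $\Delta$ in its three embeddings. The model is **$\delta$-small** if
$$a\le\delta\min(m,\sqrt n)\qquad\text{and}\qquad b\le\delta\sqrt n .$$

We use two standard tools. The first is Warren's theorem [20], in the form that allows zeros [10]: $s\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta s/v)^v$ sign vectors in $\{-,0,+\}^s$. Since $\ln y\le\kappa y+\ln(1/\kappa)-1$, it follows that for $0<\kappa\le1$,
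$$\ln(\text{number of sign vectors})\le\kappa s+v\ln(8\Delta/\kappa).\tag{1}$$
For $s<v$, (1) follows from the trivial bound $3^s$.

The second tool is mutual information [6]. Let $Y_1,\dots,Y_t,Z$ be independent finite random variables, and let $O$ take at most $L$ values. Then
$$\sum_i I(Y_i;O,Z)\le I(Y_1,\dots,Y_t;O\mid Z)\le\ln L.\tag{2}$$
Two variables are **$\eta$-independent** if their joint law is within total variation distance $\eta$ of the product of their laws. By Pinsker's inequality, mutual information at most $\eta^2$ implies this.

## 3 Related Work

**Inverse Relations.** Split scoring is used by Dettmers et al. [7] and studied by Lacroix et al. [15], who report that their reformulation raises the MRR of ComplEx on FB15k from $0.80$ to $0.86$. Ruffinelli et al. [17] point out that it leaves a triple without a single score. Huang et al. [12] prove that inverse edges increase the distinguishing power of graph neural networks, which is a question about message passing rather than embedding size.

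**Expressiveness.** Sufficient sizes for full expressiveness are known for ComplEx, SimplE and TuckER [18, 14, 3]. The closest lower bounds are those of Wang et al. [19], who show that universal bilinear models need size $\Omega(n)$, and of Badreddine et al. [2], who bound the size needed for tail queries by a sign rank. These obstructions also apply to split scoring, so they do not separate it from SimplE. We know of no earlier such separation.

**Potential Games.** For a fixed relation, the two scores can be viewed as payoffs of a player who picks the tail and a player who picks the head. A single score respecting both players' preferences is an ordinal potential [16]. Our requirement is weaker, as only comparisons of true with false triples matter. Barman et al. [4] prove rank lower bounds for games that explain observed play.

**Techniques.** Counting sign vectors to bound dimension goes back to Alon, Frankl and Rödl [1]. Dividing a structured random object into pieces with independent entries is an idea used by Goldreich and Tal [11]. Our construction also borrows the level structure of Diestel–Leader graphs [8], the idea of drawing a hypercube with unit distances in the plane [9], and limited independence from random polynomials [13].

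## 4 Split Scoring: The Same Embeddings, Two Scores

**Model Definition:** Embeddings of size $d$ consist of $h_e,t_e\in\mathbb R^d$ for each entity and $v_r,v_{r^{-1}}\in\mathbb R^d$ for each relation. They define
$$\phi^{\to}(e,r,e')=\langle h_e,v_r,t_{e'}\rangle,\qquad \phi^{\leftarrow}(e,r,e')=\langle h_{e'},v_{r^{-1}},t_e\rangle .$$
SimplE computes both ranks from $\frac12(\phi^\to+\phi^\leftarrow)$, and SimplE-ignr [14] computes both from $\phi^\to$. Split scoring computes tail ranks from $\phi^\to$ and head ranks from $\phi^\leftarrow$.

The **split size** of $\zeta$ is the least $d$ at which split scoring attains MRR $1$. By using disjoint coordinates, any two CP scores of size $d$ can be realized as $\phi^\to$ and $\phi^\leftarrow$ at size $2d$.

**Example 1.** Fix a relation and consider the head–tail pairs
$$(a_1,b_1),\quad(a_1,o),\quad(a_2,o),\quad(a_2,b_2).$$
Consecutive pairs share an entity, so they compete in a query. Suppose that a bit stored at $o$ says whether the true pairs form a prefix or a suffix of this list, but not how long it is. Each of the three comparisons involves $o$, so split scoring can read the bit and make all three correctly. A single score that makes all three correctly must also order $(a_1,b_1)$ and $(a_2,b_2)$ according to the bit. Neither pair contains $o$, so the bit has to be copied into other embeddings. If those entities meet a different $o$ in every relation, they need room for about $m$ bits.

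## 5 Theoretical Analyses

We begin with the upper bound, then make Example 1 rigorous, and finally amplify its loss to the largest possible value.

### 5.1 What a Single Score Can Always Achieve

**Proposition 1.** *Suppose $\zeta$ has split size at most $k$. For each $0\le i\le m$, some SimplE model of size $k+i$ has MRR at least $\frac12+\frac{i}{2m}$.*

*Proof.* Keep $\phi^\to$ and set every $v_{r^{-1}}$ to zero. All tail ranks are $1$. For each $(e,r)$, choose a number $\beta(e,r)$ strictly below the $\phi^\to$ scores of its true tails and strictly above those of its false tails.

For each of the $i$ relations $r$ with the most true triples, add a coordinate in which $h_e=-\beta(e,r)$, $t_e=1$, $v_r=1$, and all other relation vectors vanish. Tail ranks do not change. In these $i$ relations, true triples now have positive scores and false triples have negative scores, so the head ranks are also $1$. These relations contain at least an $i/m$ fraction of $\zeta$. ∎

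### 5.2 What a Small Model Cannot Know

A **design** with $q\ge2$ classes consists of:

- a finite set of *head slots* and, for each class $c\in[q]$, a finite set of *tail slots*;
- independent finite random variables $X_1,\dots,X_q$ (the *labels*) and $\lambda$ (the *cut*);
- a rule that determines from $X=(X_1,\dots,X_q)$ and $\lambda$ which pairs of a head slot and a tail slot are true.

We turn a design into a random set of true triples, called its **tiling**. Let $S$ be the total number of slots, and put
$$N=\Big\lfloor\frac{\sqrt{n/S}}{q+1}\Big\rfloor,\qquad m'=\min(m,N).$$
At each *site* in $[N]^2$, create one entity for every head slot. At each site in $[(q+1)N]^2$, create one entity for every tail slot, and draw an independent label for each class. The class-$c$ entities at a site carry that site's class-$c$ label. This uses at most $n$ entities.

For $u\in[N]^2$ and $r\in[m']$, the **block** $(u,r)$ consists of the heads at site $u$ and, for each $c$, the class-$c$ tails at site $u+r(1,c)$. The block inherits the labels of its tails and draws its own independent cut. The rule of the design then determines its true triples in relation $r$. No other triples are true. Blocks with the same relation share no entities, so each query meets at most one block.

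Given a score, let $O$ denote the ordering, with ties, of all head–tail pairs of a block. Let $O_c$ be its restriction to pairs with a class-$c$ tail. Write $X_{-c}$ for the labels other than $X_c$.

**Proposition 2.** *For every design, degree $\Delta$ and $\eta\in(0,1)$, there is $\delta>0$ with the following property. Let the embeddings of a $\delta$-small model of degree $\Delta$ be any function of all labels and cuts in the tiling. Then, in a uniformly random block:*

*(i) $\lambda$ is $\eta$-independent of $(X,O)$;*

*(ii) for all $c\ne c'$, $X_c$ is $\eta$-independent of $(X_{-c},O_{c'})$.*

*Proof.* Since $a\ge1$, we have $\sqrt n\ge1/\delta$. For small $\delta$, therefore, $N\ge c_0\sqrt n$ and $m'\ge c_0\min(m,\sqrt n)$, where $c_0>0$ depends only on the design. There are $N^2m'$ blocks. The ordering in each is determined by the signs of at most $S^4$ differences of scores. As polynomials in the embeddings, these differences do not depend on the labels or cuts.

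For (i), apply (2) with the cuts as the $Y_i$, all labels as $Z$, and the orderings of all blocks as $O$. At most $an+bm'$ real variables are involved. By (1),
$$\sum_{\text{blocks}}I(\lambda;X,O)\le\kappa S^4N^2m'+(an+bm')\ln(8\Delta/\kappa).$$

For (ii), group the blocks $(u,r)$ into families according to the value $i=u_2-c'u_1$. There are at most $(q+1)N$ families. The class-$c'$ site $w$ of a block also satisfies $w_2-c'w_1=i$. Hence each head and each class-$c'$ tail occurs in at most one family.

In contrast, the class-$c$ site $w$ of a block satisfies
$$w_2-c'w_1=i+r(c-c').$$
Within a family, this site determines $r$ and then $u$. The class-$c$ labels of the blocks in one family are therefore independent.

Apply (2) to each family, with these labels as the $Y_i$, all labels of other classes as $Z$, and the family's orderings $O_{c'}$ as $O$. These orderings involve only the family's heads, its class-$c'$ tails, and the relations. Summing (1) over the families gives
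$$\sum_{\text{blocks}}I(X_c;X_{-c},O_{c'})\le\kappa S^4N^2m'+\big(an+(q+1)Nbm'\big)\ln(8\Delta/\kappa).$$

In both cases, the average over blocks is at most
$$\kappa S^4+\delta\big(c_0^{-3}+(q+1)c_0^{-1}\big)\ln(8\Delta/\kappa).$$
Take $\kappa=\eta^2/(2S^4)$, and then $\delta$ small enough that this is at most $\eta^2$. The laws of $\lambda$ and $X_c$ are the same in every block, so the mutual information for a random block is at most this average. Pinsker's inequality completes the proof. ∎

### 5.3 A Separation at Size Fourteen

**Proposition 3.** *For every $\Delta$ there is $\delta>0$ such that, for each $\delta$-small model of degree $\Delta$, there is a ground truth of split size at most $14$ on which all embeddings of the model have MRR below $0.98$.*

*Proof.* Take head slots $a_1,a_2$, class-1 slots $b_1,b_2$ with a constant label, and a class-2 slot $o$ with a uniform label in $\{-1,1\}$. Call the four pairs of Example 1 *cells*. List them in the displayed order if the label is $1$, and in reverse otherwise. The first $\lambda$ cells are true, where $\lambda$ is uniform in $\{1,2,3\}$.

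*Split size.* For an entity at site $u$, put $z=u_1+\sqrt2u_2$. For a class-$c$ tail, put $g=1+\sqrt2c$. Let $\rho$ equal $-1,1$ on slots $a_1,a_2$, let $\rho'$ equal $-1,1$ on slots $b_1,b_2$, and let $\sigma$ be the label on slot $o$. All these functions are zero elsewhere. For $r\in[m']$, the quantity
$$Q=(z(e')-z(e)-rg(e'))^2+\mathbf 1[e\text{ is not a head}]+\mathbf 1[e'\text{ is not a tail}]+\rho'(e')^2-\rho(e)\rho'(e')$$
is nonnegative and vanishes exactly on cells. For large $\Lambda$, the scores
$$\phi^\to=\rho(e)\sigma(e')-\Lambda Q,\qquad\phi^\leftarrow=-\rho(e)\sigma(e')-\Lambda Q$$
put cells above non-cells and rank the cells of each query in list order. Thus all ranks are $1$.

Each score is a CP score of size seven. The first square contributes six terms, which absorb the other terms depending only on $e$ or only on $e'$. The terms containing $\rho(e)$ form the seventh.

*Lower bound.* For each outcome of the tiling, choose embeddings maximizing
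$$\Psi=\sum_{\text{true triples}}\Big(\frac{1}{2\,\text{head rank}}+\frac{1}{2\,\text{tail rank}}-0.98\Big).$$
The maximum exists because $\Psi$ takes finitely many values. Apply Proposition 2 with $\eta=0.001$.

The comparison of $(a_1,b_1)$ with $(a_2,b_2)$ is determined by $O_1$. By (ii), with probability at least $1/2-\eta$, the first cell of the list does not score strictly above the last. In that case some cell does not score strictly above its successor. By (i), the cut separates such a pair with probability at least $(1/2-\eta)/3-\eta$. When it does, some rank is at least $2$, which costs at least $1/4$.

A block has two true triples on average, so its expected contribution to $\Psi$ is at most $0.04-\frac14(\frac16-\frac{4\eta}3)<0$. Hence the maximum of $\Psi$ is negative for some outcome. ∎

### 5.4 Two Ingredients for Amplification

To lower $0.98$ to nearly $1/2$, almost every true triple must face many false competitors in both directions. Fix $q\ge2$ and put
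$$K=q^2,\qquad B=q^3,\qquad P=27q^6 .$$

**A Graph with Opposite Preferences.** Take $B^{K+s}$ left vertices of *offset* $s$ for each $s\in[K]$, and $B^{K+s'}$ right vertices of offset $s'$ for each $2-K\le s'\le2K-1$.

For each $s,j\in[K]$, put $s'=s+2j-K-1$. Divide the left vertices of offset $s$ into groups of size $B^{K+1-j}$, and the right vertices of offset $s'$ into groups of size $B^j$. Both sides have $B^{s+j-1}$ groups. Match the groups and join each matched pair completely, by edges of *type* $j$. Call this graph $\Gamma^\circ$ and its edge set $\mathcal A$.

We use the following cover $\Gamma$. Its vertices are the pairs $(v^\circ,\xi)$, where $v^\circ$ is a vertex of $\Gamma^\circ$ and $\xi\in\{0,1\}^{\mathcal A}$. An edge $v^\circ\tau^\circ$ of $\Gamma^\circ$ joins $(v^\circ,\xi)$ to $(\tau^\circ,\xi')$ whenever $\xi$ and $\xi'$ differ exactly in the coordinate of that edge. Offsets, written $s(\cdot)$, and types are inherited. Let $U$ be the set of left vertices of $\Gamma$. Then:

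- **G1.** Every $v\in U$ has $B^j$ edges of type $j$, for each $j\in[K]$.
- **G2.** The types at a right vertex $\tau$ form an interval $J_\tau$, and $\tau$ has $B^{K+1-j}$ edges of each type $j\in J_\tau$.
- **G3.** An edge $v\tau$ of type $j$ satisfies $s(v)+j=s(\tau)+K+1-j$.
- **G4.** $\sum_\tau B^{-s(\tau)}\le\frac3K\sum_\tau|J_\tau|B^{-s(\tau)}$.

The first three properties follow directly from the construction. For G4, each of the $3K-2$ right offsets has the same total weight $\sum B^{-s(\tau)}$. The length $|J_\tau|$ depends only on the offset, and these lengths sum to $K^2$, the number of pairs $(s,j)$.

**Random Clones.** Let $X(x)=p_0+p_1x+p_2x^2$, where $p_0,p_1,p_2$ are independent and uniform in $[A]^U$. Let $D=(P!)^2$, and let $\mathbf 1_v$ be the standard basis vector indexed by $v$. The *clones* of $v\in U$ under $X$ are the points
$$\iota(v,x)=\big(x,\ X(x)+D\mathbf 1_v\big),\qquad x\in[P].$$
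The map $\iota$ is injective. Let $V$ be the finite set of all possible clones and all possible points $(x,X(x))$. Let $\nu_v$ be the uniform distribution on the clones of $v$.

**Proposition 4.** *If $A$ is large enough, then for all $f:V\to\mathbb R$ and $v,v'\in U$,*
$$\mathbb E\,\max_{t\in\mathbb R}\big|\nu_v(f<t)-\nu_{v'}(f<t)\big|\le q^{-2}.$$

*Proof.* Take distinct $x_1,x_2,x_3\in[P]$ and any $v_1,v_2,v_3\in U$. By Lagrange interpolation and the choice of $D$, some polynomial $g$ of degree at most two, with coefficients in $\mathbb Z^U$, satisfies $g(x_i)=D\mathbf 1_{v_i}$. The total variation distance between $X+g$ and $X$ tends to zero as $A\to\infty$. There are finitely many cases, so we can fix $A$ such that the law of $(\iota(v_i,x_i))_{i\le3}$ is always within $1/(4P)$ of the law of $((x_i,X(x_i)))_{i\le3}$.

Assume $v\ne v'$. Order $V$ by $f$, breaking ties in a fixed way, and list the $2P$ clones of $v$ and $v'$ in this order $\preceq$. Let $Z_i$ be the number of clones of $v$ minus the number of clones of $v'$ among the first $i$. Put $H=\max_i|Z_i|$. The maximum in the proposition is at most $H/P$.

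The walk $Z_i$ starts at zero and has steps $\pm1$. Hence
$$\frac{H^3}{3}\le\sum_iZ_i^2=\sum_{v_0\in\{v,v'\}}\ \sum_{x_0\in[P]}\Big(\sum_{x\in[P]}Y_x\Big)^2,$$
where $Y_x=\mathbf 1[\iota(v,x)\preceq\iota(v_0,x_0)]-\mathbf 1[\iota(v',x)\preceq\iota(v_0,x_0)]$.

If $x,x',x_0$ are distinct, then $\mathbb E[Y_xY_{x'}]$ is a sum of four probabilities, two with each sign. All four lie within $1/(4P)$ of a common value, so the sum is at most $1/P$. For each $x_0$ there are at most $3P$ other pairs $(x,x')$, each contributing at most $1$. Therefore $\mathbb EH^3\le3\cdot2P\cdot4P$, and Jensen's inequality gives $\mathbb EH/P\le3P^{-1/3}=q^{-2}$. ∎

### 5.5 The Optimal Separation

**Proposition 5 (main result).** *There is an absolute constant $k$ with the following property. For every $\varepsilon\in(0,1/2)$ and every $\Delta$ there is $\delta>0$ such that, for each $\delta$-small model of degree $\Delta$, there is a ground truth of split size at most $k$ on which all embeddings of the model satisfy*
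$$\mathrm{MRR}<\tfrac12+\varepsilon\qquad\text{and}\qquad\mathrm{hit@}i<\tfrac12+\varepsilon\quad\text{for all }i\le1/\varepsilon .$$

*Proof.* Put $q=\lceil9/\varepsilon\rceil$ and use the objects of Section 5.4.

**Step 1: The design.** The head slots are the tuples $z\in V^q$. The class-$c$ tail slots are the pairs $(\tau,w)$, where $\tau$ is a right vertex of $\Gamma$ and $w\in V^{[q]\setminus\{c\}}$. The labels $X_1,\dots,X_q$ are independent copies of the random quadratic.

A head slot $z$ and a class-$c$ slot $(\tau,w)$ form a *cell* if $z_{-c}=w$ and $z_c$ is a clone, under $X_c$, of a neighbour $v$ of $\tau$. The type $j$ of the cell is the type of the edge $v\tau$. If every $z_i$ is a clone under $X_i$, say of $v_i$, the cell has *level*
$$\ell=j+\sum_{i=1}^q s(v_i).$$
Otherwise its level is infinite. The cut takes each value $\ell\in[(q+1)K]$ with probability $\pi(\ell)$ proportional to $B^{-\ell}$. The true pairs are the cells of level at most $\lambda$.

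Cells sharing a head slot form a *row*, and cells sharing a tail slot form a *column*. Within a row or column, the levels are all finite or all infinite. Finite levels increase strictly with the type along a row. By G3, they decrease strictly with the type along a column.

**Step 2: Every outcome has bounded split size.** A *feature* is a real function of the head alone, the relation alone, or the tail alone. A polynomial in features is a CP score with one coordinate per monomial. In this step, "bounded" means bounded by an absolute constant.

We characterize the cells of the tiling, for $r\in[m']$, by boundedly many equations of bounded degree in boundedly many features. We use the following test. If the reals $\beta_i$ are algebraically independent over $\mathbb Q$ and $g$ is a rational vector, then
$$\Big(\sum_i g_i\beta_i\Big)\Big(\sum_i g_i/\beta_i\Big)=1\iff g=\pm\mathbf 1_i\text{ for some }i.\tag{3}$$
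Indeed, the product equals $\sum_ig_i^2+\sum_{i\ne i'}g_ig_{i'}\beta_i/\beta_{i'}$, and the numbers $1$ and $\beta_i/\beta_{i'}$ are linearly independent over $\mathbb Q$.

We impose four groups of equations. Each is interpreted assuming that the earlier ones hold.

*(a) The triple belongs to a block.* Two indicator features check that its entities are a head and a tail. Two further equations check that the tail's site is $u+r(1,c)$, where $u$ is the head's site and $c$ is the tail's class.

*(b) $z_{-c}=w$.* Choose reals $\alpha(i,y)$, for $i\in[q]$ and $y\in V$, that are linearly independent over $\mathbb Q$. The condition is equivalent to
$$\sum_i i\,\alpha(i,z_i)-c\sum_i\alpha(i,z_i)=\sum_{i\ne c}(i-c)\alpha(i,w_i),$$
in which each sum is a single feature. Given this condition, any function $f$ of $z_c$ is a difference of two features:
$$f(z_c)=\sum_if(z_i)-\sum_{i\ne c}f(w_i).$$

*(c) $z_c$ is a clone.* Write $z_c=(x,y)$ and $g=(y-X_c(x))/D$. For any linear functional $L$,
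$$D\,L(g)=L(y)-L(p_0)-L(p_1)x-L(p_2)x^2 .$$
Here $x$ and $L(y)$ are available by (b). The numbers $L(p_i)$ are features of the tail, which carries $X_c$. We impose (3) and $\sum_vg_v=1$, which together involve three functionals and say that $g=\mathbf 1_v$ for some $v\in U$. Given this, any function of $v$ is one more linear functional of $g$.

*(d) $v$ is adjacent to $\tau$.* Write $v=(v^\circ,\xi)$ and $\tau=(\tau^\circ,\xi')$. Apply (3) to $\xi-\xi'$, to check that they differ in exactly one coordinate. Identify the vertices of $\Gamma^\circ$ with distinct positive integers and impose
$$\Big(\sum_{\omega\in\mathcal A}(\xi_\omega-\xi'_\omega)\,\mathrm{left}(\omega)\Big)^2=(v^\circ)^2,\qquad\Big(\sum_{\omega\in\mathcal A}(\xi_\omega-\xi'_\omega)\,\mathrm{right}(\omega)\Big)^2=(\tau^\circ)^2,$$
where $\mathrm{left}(\omega)$ and $\mathrm{right}(\omega)$ are the endpoints of $\omega$. These equations say that the differing coordinate is the edge $v^\circ\tau^\circ$. Each sum used in (d) is a function of $v$ minus a feature of the tail.

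Let $Q$ be the sum of the squared residuals of all these equations. It vanishes exactly on cells. By G3 and (c), the type $(s(\tau)-s(v)+K+1)/2$ of a cell is also given by a bounded polynomial $T$ in features. Set
$$\phi^\to=-T-\Lambda Q,\qquad\phi^\leftarrow=T-\Lambda Q .$$
For large $\Lambda$, both scores put every cell above every non-cell. By Step 1, $\phi^\to$ puts true cells above false cells in each row, and $\phi^\leftarrow$ does so in each column. Both have boundedly many monomials, which gives the constant $k$. Observe that averaging the two scores cancels $T$.

**Step 3: Reduction to good cells.** Let $G(\rho)=1$ for $\rho\le q$, and $G(\rho)=1/q$ otherwise. This function dominates both $1/\rho$ and $\mathbf 1[\rho\le1/\varepsilon]$. For each outcome of the tiling, choose embeddings of the model maximizing
$$\Psi=\sum_{\text{true triples}}\Big(\frac{G(\text{head rank})+G(\text{tail rank})}2-\frac12-\varepsilon\Big).$$
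It suffices to show that a random block has negative expected contribution. The maximum of $\Psi$ is then negative for some outcome, whose set of true triples is nonempty and has the required properties.

A cell of finite level is specified by $c$, $\tau$ and the clone indices $(v_i,x_i)_{i\in[q]}$. Neither this index set $\mathcal P$ nor the levels depend on the labels. Give a cell of level $\ell$ the *weight* $\pi(\ell)$, and let $W>0$ be the total weight. Choose $\delta$ from Proposition 2 with
$$\eta=\min\big(q^{-2},\ W/(q|\mathcal P|)\big).$$

Call a cell of $\mathcal P$ **good** if both of the following hold:

- fewer than $q$ cells of larger type in its row score at least as high as it does;
- fewer than $q$ cells of smaller type in its column score at least as high as it does.

Goodness depends only on $(X,O)$. In Steps 4 and 5 we prove
$$\mathbb E[\text{total weight of good cells}]\le14W/q.\tag{4}$$

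Assume (4), and call a cell *critical* if its level equals $\lambda$. The expected number of critical cells is $W$. The expected number of other true cells is at most $W/(B-1)\le W/q$. By (4) and Proposition 2(i), the expected number of good critical cells is at most $14W/q+\eta|\mathcal P|\le15W/q$.

For a critical cell, all competitors named in the definition of goodness are false. A critical cell that is not good therefore has a rank above $q$, and contributes at most $1/(2q)-\varepsilon$ to $\Psi$. Every other true cell contributes at most $1/2-\varepsilon$. The expected contribution of the block is thus at most
$$\frac12\cdot\frac{16W}q+\frac W{2q}-\varepsilon W<0 .$$

**Step 4: Good cells are mostly framed by another class.** Let $z$ be any head slot such that $z_c$ is a clone under $X_c$. For $0\le j<K$, let $\theta_c(z,j)$ be the $q$-th largest score among the class-$c$ cells of row $z$ with type greater than $j$. It exists by G1. Put $\theta_c(z,K)=-\infty$. These thresholds are nonincreasing in $j$, and all comparisons among them are determined by $(X_c,O_c)$.

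A cell of class $c$, row $z$, type $j$ and score $\phi$ is **framed** by a class $c'\ne c$ if
$$\theta_{c'}(z,j)<\phi\le\theta_{c'}(z,j-1).\tag{5}$$
A good cell satisfies the left inequality for every $c'$.

Fix a row of finite levels and a type $j$. There are $qB^j$ such cells, all of equal weight. Let $c^*$ maximize $\theta_c(z,j-1)$ over $c$. In each class $c\ne c^*$, fewer than $q$ of these cells score above $\theta_c(z,j-1)$. All the others satisfy the right inequality of (5) with $c'=c^*$. Hence the good cells that are not framed have total weight at most
$$(1/q+q/B)\,W\le2W/q.\tag{6}$$

**Step 5: Few cells are both good and framed.** Fix $c\ne c'$. Fix a class-$c$ column of finite levels by specifying $\tau$ and $(v_i,x_i)_{i\ne c}$, and write $J_\tau=\{j_0,\dots,j_1\}$.

For $j\in J_\tau$, let $\psi(j)$ be the $q$-th largest score among the column's cells of type at most $j$. Put $\psi(j_0-1)=-\infty$. Then $\psi$ is nondecreasing. A good cell of type $j$ scores above $\psi(j-1)$, and fewer than $q$ cells of type $j$ score above $\psi(j)$.

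For every $y\in V$, let $\theta(y,j)=\theta_{c'}(z,j)$, where $z_c=y$ and the other coordinates of $z$ are those of the column. This is defined even if $y$ is not a clone, because $z_{c'}$ is one. Put
$$F_j=\{y\in V:\theta(y,j)<\psi(j)\}.$$
These sets increase with $j$, and $F_{j_0-1}=\varnothing$.

Consider a good cell of type $j$ in the column that is framed by $c'$ and has score $\phi\le\psi(j)$. Its coordinate $y=z_c$ satisfies
$$\theta(y,j)<\phi\le\psi(j)\qquad\text{and}\qquad\psi(j-1)<\phi\le\theta(y,j-1).$$
Thus $y\in F_j\setminus F_{j-1}$.

Let $\mu_j$ be the uniform distribution on the coordinates $z_c$ of the column's type-$j$ cells, of which there are at least $B$. Let $f_j$ be the fraction of these cells that are good and framed by $c'$. We have shown that
$$f_j\le q/B+\mu_j(F_j)-\mu_j(F_{j-1}).$$
Summing over $j$ and using $Kq/B=1$ gives
$$\sum_{j\in J_\tau}f_j\le2+\sum_{j=j_0}^{j_1-1}\big(\mu_j(F_j)-\mu_{j+1}(F_j)\big)\le2+\sum_{j=j_0}^{j_1-1}M_j,$$
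where
$$M_j=\max_{t\in\mathbb R}\big|\mu_j(\theta(\cdot,j)<t)-\mu_{j+1}(\theta(\cdot,j)<t)\big|\in[0,1].$$

The ordering of $V$ by $\theta(\cdot,j)$ is determined by $(X_{-c},O_{c'})$. The distribution $\mu_j$ is determined by $X_c$, since it is the average of $\nu_v$ over the type-$j$ neighbours $v$ of $\tau$. If $X_c$ were independent of $(X_{-c},O_{c'})$, Proposition 4 and the triangle inequality would give $\mathbb EM_j\le q^{-2}$. By Proposition 2(ii), we have $\mathbb EM_j\le q^{-2}+\eta\le2/K$. Therefore
$$\mathbb E\sum_{j\in J_\tau}f_j\le4 .$$

By G2 and G3, the cells of each type in this column have total weight $CB^{-s(\tau)}$, where $C$ depends on $(v_i)_{i\ne c}$ but not on $\tau$ or $j$. So the column has weight $C|J_\tau|B^{-s(\tau)}$, of which at most $4CB^{-s(\tau)}$ is, in expectation, good and framed by $c'$.

Sum over $\tau$ using G4, and then over $(v_i,x_i)_{i\ne c}$. In expectation, at most a $12/K$ fraction of the weight of class $c$ is good and framed by $c'$. Summing over $c$ and $c'$, the good framed cells have expected weight at most $12qW/K=12W/q$. Together with (6), this proves (4). ∎

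### 5.6 Consequences for Existing Models

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that, in each of the following cases, some ground truth of split size at most $k$ forces MRR below $1/2+\varepsilon$ on all the named models of size $d\ge1$:*

1. *SimplE, SimplE-ignr, CP, DistMult and ComplEx, if $d\le\delta\min(m,\sqrt n)$;*
2. *all bilinear models $v_e^{\top}M_rv_{e'}$ with $v_e\in\mathbb R^d$, including RESCAL and TuckER, if $d\le\delta\min(m,n^{1/4})$.*

*Proof.* Every model in the first case is a CP score of size $4d$. Apply Proposition 5 to that model, for which $a=8d$, $b=4d$ and $\Delta=3$. In the second case, apply it to the unrestricted bilinear model, for which $a=d$, $b=d^2$ and $\Delta=3$. ∎

Combining this with Proposition 1 determines the worst case.

**Corollary 2.** *Fix a target MRR in $(1/2,1]$ and suppose $n\ge m^2$. Over ground truths of split size at most $k$, the worst-case size that SimplE needs to reach the target is $\Theta(m)$, with constants depending on the target. For targets at most $1/2$, size $k$ suffices.*

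The lower bounds do not rely on unfavourable ties. Adding a bias $b_e+b_{e'}$ to the score costs one parameter per entity, and small biases can break ties according to any ordering of the entities. Applying Proposition 5 to the enlarged model therefore covers all such orderings, including a random one.

Nor does it help to replace SimplE's average by the maximum or minimum of its two scores. Proposition 2 only needs each comparison of two triples to be determined by the signs of boundedly many polynomials of bounded degree in their embeddings.

## 6 Conclusion

We showed that averaging the two scores of SimplE can be costly even when the embeddings are chosen optimally. For $n\ge m^2$, there are ground truths that two scores of constant size rank perfectly, but on which SimplE needs size proportional to the number of relations to exceed MRR $1/2$ by a fixed amount. These are worst-case results about fitting a ground truth. The constants in Proposition 5 are far from practical, and we make no claim about training or about existing benchmarks.

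Open directions include: 1- determining the optimal size when $m>\sqrt n$, 2- finding the smallest split size at which the gap appears, and 3- identifying conditions on a KG under which one score loses little.
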